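# Sublinear convergence of serious steps just beyond weak convexity, including sharp rates for semialgebraic minimax problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The serious steps of suitable bundle methods converge linearly on weakly convex functions with a subdifferential error bound and separated isocost surfaces. We show that an arbitrarily mild failure of weak convexity can destroy this rate, however the bundle is managed. The examples are maxima of two $C^1$ functions on the plane. They have one critical point, satisfy the error bound, and the proximal point method converges linearly on them. Suppose the oracle returns gradients of active pieces and the descent parameter is fixed. Then, from all but a vanishing fraction of each small sublevel set, no choice of bundles, downshifts and stepsizes gives linear convergence. For an example with $\alpha$-Hölder gradients, $0<\alpha<1$, the error after $k$ serious steps is at least of order $k^{-2/(1-\alpha)}$.

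We also prove the upper bound $O(k^{-1/(1-\alpha)})$ for finite maxima of semialgebraic $C^{1,\alpha}$ functions, near a local minimizer that is an isolated critical point and satisfies the error bound. It applies to quadratically downshifted models with bounded bundle points and stepsizes in a compact subset of $(0,\infty)$. On the planar example, suitably prescribed bundles realize every exponent between the two. Hence the lower bound is sharp, and so is the upper bound for rational $\alpha$.

**Key words:** bundle methods, weak convexity, error bound, lower bound, sublinear convergence, semialgebraic minimax problem.

**AMS subject classifications:** 90C26, 90C47, 49J52, 65K05

## 1 Introduction

This paper concerns the speed at which bundle methods solve

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

when $f$ is locally Lipschitz and fails, possibly by very little, to be weakly convex. As in the work of Atenas, Sagastizábal, Silva and Solodov [1], only serious steps are counted. Given a polyhedral model $\varphi_k$ of $f-f(x_k)$, a serious step satisfies

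$$x_{k+1}=x_k-t_kG_k,\qquad G_k\in\partial\varphi_k(x_{k+1}),\quad t_k>0, \tag{2a}$$

$$f(x_{k+1})-f(x_k)\le m\,\varphi_k(x_{k+1}), \tag{2b}$$

where $m\in(0,1)$ is fixed.

By [1, Theorem 5.7], such sequences converge linearly if $f$ is weakly convex and bounded below, satisfies the subdifferential error bound, and has separated isocost surfaces. The models must have one-sided quadratic accuracy, and the stepsizes must stay away from $0$ and $\infty$.

There are two reasons to hope that weak convexity can be relaxed. The exact proximal point method, which (2) imitates, does not need it once a Łojasiewicz inequality with exponent $1/2$ holds. Moreover, bundle methods with downshifted cuts have critical accumulation points on the larger class of lower-$C^1$ functions [5].

Our basic example is

$$f_\alpha(s,u)=\max\{\,u-|s|^{1+\alpha},\ |s|^{1+\alpha}+2s^2-u\,\},\qquad 0<\alpha<1 . \tag{3}$$

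It is lower-$C^{1,\alpha}$ in the sense of [4]. It satisfies every assumption that [1, Theorem 5.7] makes on the objective, except weak convexity. We prove three results.

- **A lower bound for every bundle** (Theorem 4.3, Corollary 4.4). Assume the oracle returns gradients of active pieces. From most points of a small sublevel set, every sequence (2) built on downshifted cutting planes satisfies $f_\alpha(x_k)\ge ck^{-2/(1-\alpha)}$. The bundles, downshifts and stepsizes are arbitrary, and controlled tilts of the cuts are allowed. The theorem covers a family of functions, and it excludes linear convergence for every member that is not weakly convex. For a $\rho$-weakly convex member with $\rho$ large, it shows that order $\rho\log(1/\epsilon)$ serious steps are needed to reach relative accuracy $\epsilon$.

- **An upper bound** (Theorem 5.3). For finite maxima of semialgebraic $C^{1,\alpha}$ functions, the error is $O(k^{-1/(1-\alpha)})$ near a local minimizer that is an isolated critical point and satisfies the error bound. Here the downshift is at least quadratic, the bundle points are bounded, and the stepsizes stay away from $0$ and $\infty$.

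- **Sharpness** (Theorem 6.2). On $f_\alpha$, every rate $k^{-\nu}$ with $1/(1-\alpha)\le\nu\le2/(1-\alpha)$ occurs, using three cuts and a constant stepsize. The function $f_\alpha$ is semialgebraic when $\alpha$ is rational.

The scope of these statements deserves comment. The lower bound does not come from a lack of information. The method may know $f$ and may place any finite number of cuts anywhere, so null steps cannot help. The obstruction lies in (2) itself, and steps produced by a line search are not covered. The bundles in the sharpness result are prescribed by us, and we do not claim that a particular null-step procedure generates them.

Linear rates for serious steps in the convex case go back at least to Robinson [20]. See [7, 16, 17] for recent convex complexity results. The closest work after [1] is that of Xu, Li and Pong [21]. They replace the error bound by the Kurdyka–Łojasiewicz property and obtain a linear rate for exponent $1/2$, still under weak convexity. Our examples have exponent $1/2$, so they limit that result as well. Nearly linear rates for Goldstein-type methods, under second-order smoothness of the underlying structure, are given in [6, 12]. The lower bounds of [15] concern oracle calls for general weakly convex functions and are of a different nature. We know of no earlier sublinear lower bound, under an error bound, that holds for all bundles and all stepsizes.

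Some ingredients are classical. The function (3) is a variant of the nonsmooth Rosenbrock function [13], and the difficulty of following a curved kink with linearizations is familiar from the Maratos effect [18]. The inequality behind the upper bound is modelled on that of Bochnak and Łojasiewicz [3].

The examples are introduced in §2 and the models in §3. The lower bound is proved in §4, the upper bound in §5, and sharpness in §6.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\partial f$ is the Clarke subdifferential, and $S=(\partial f)^{-1}(0)$. The *subdifferential error bound* requires that for each level $v$ there be $\epsilon,\ell>0$ with $d(x,S)\le\ell\|g\|$ whenever $f(x)\le v$, $g\in\partial f(x)$ and $\|g\|\le\epsilon$. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants.

## 2 Max-functions with a curved valley

**Definition 2.1** (Profiles). *A profile is an even convex $C^1$ function $p:\mathbb R\to\mathbb R$ with $p(0)=0$, which is $C^2$ on $(0,\infty)$, and whose curvature $K:=p''$ is nonincreasing there. Set*

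$$P_1(s,u)=u-p(s),\qquad P_2(s,u)=p(s)+2s^2-u,\qquad \gamma(s)=p(s)+s^2,$$

$$f_p(s,u)=\max\{P_1(s,u),P_2(s,u)\}=s^2+|u-\gamma(s)| .$$

The graph of $\gamma$ is called the *valley*. The profile $|s|^{1+\alpha}$ gives (3). Profiles whose curvature tends to infinity at $0$ arbitrarily slowly are allowed too.

Define $R_p>0$ by $\gamma'(2R_p)=1/2$. Then $R_p\le1/8$. Since $2RK(2R)\le p'(2R)$, we also have

$$R^2K(2R)\le1\qquad\text{for }0<R\le R_p. \tag{4}$$

**Proposition 2.2** (Properties of $f_p$). *Let $p$ be a profile.*

*(i) $f_p$ is $\rho$-weakly convex if and only if $K(0+)\le\rho$.*

*(ii) The origin is the only critical point, and the subdifferential error bound holds. If $f_p(x)\le R_p^2$ and $g\in\partial f_p(x)$, then $\|x\|\le\|g\|$ and $2f_p(x)\le\|g\|^2$.*

*(iii) If $f_p(x_0)\le R_p^2$ and $x_{k+1}$ minimizes $f_p+\frac1{2t_k}\|\cdot-x_k\|^2$ for each $k$, then $f_p(x_{k+1})\le f_p(x_k)/(1+t_k)$.*

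*Proof.* The piece $P_2$ is convex, and $P_1$ is $\rho$-weakly convex when $K\le\rho$. Conversely, $f_p=P_1$ on the open set above the valley, so $\rho$-weak convexity of $f_p$ forces $K\le\rho$. This proves (i).

Off the valley, the gradient has second component $\pm1$, so $\|g\|\ge1$. On the valley, $g=(2s-\tau\gamma'(s),\tau)$ with $|\tau|\le1$, so $\langle g,(1,\gamma'(s))\rangle=2s$. Using also $\gamma(s)\le s\gamma'(s)$, we obtain there

$$f_p(x)=s^2\le\tfrac14(1+\gamma'(s)^2)\|g\|^2,\qquad \|x\|\le\tfrac12(1+\gamma'(s)^2)\|g\|.$$

As $s^2\le f_p(x)$, the factor $1+\gamma'(s)^2$ is bounded on every sublevel set. This gives the first assertion of (ii), with $\epsilon=1/2$. If $f_p(x)\le R_p^2$, then $|\gamma'(s)|\le1/2$, $\|x\|\le1$ and $2f_p(x)\le1$, which gives the rest.

For (iii), the vector $g=(x_k-x_{k+1})/t_k$ lies in $\partial f_p(x_{k+1})$, and $f_p(x_k)\ge f_p(x_{k+1})+\frac{t_k}2\|g\|^2$. Now apply (ii). □

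Separation of isocost surfaces is trivial here, since $S$ is a singleton. Note that the rate in (iii) does not depend on $p$.

## 3 Cutting-plane models and serious steps

### 3.1 Assumptions on the models

A *bundle* is a finite family of points $y_i$ with subgradients $g_i\in\partial f(y_i)$. Relative to a center $x$, put

$$e_i=f(x)-f(y_i)-\langle g_i,x-y_i\rangle,\qquad r_i=\|y_i-x\|.$$

**Definition 3.1** ($\kappa$-models). *Let $\kappa\ge0$. A $\kappa$-model at $x$, for the stepsize $t$, is a function*

$$\varphi(y)=\max_i\{-a_i+\langle\xi_i,y-x\rangle\}$$

*such that, for some bundle and all $i$,*

$$a_i\ge\max\{e_i,0\},\qquad t\|\xi_i-g_i\|^2\le\kappa a_i. \tag{5}$$

*It is $q$-local, for $q>0$, if in addition $a_i\ge\frac q2r_i^2$ for all $i$.*

For a max-function, we say that the *oracle is standard* if each $g_i$ is the gradient of a piece active at $y_i$. For $f_p$ this is automatic unless $y_i$ lies exactly on the valley.

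The definition includes the following constructions.

- The downshifted models of [19, 11] and [1, §5.1] take
$$\xi_i=g_i,\qquad a_i=\max\{e_i,\tfrac q2r_i^2\}, \tag{6}$$
possibly with $|e_i|$ in place of $e_i$. They are $q$-local $0$-models. Any other downshift making the errors nonnegative also gives a $0$-model.

- The redistributed models of [10] take $\xi_i=g_i+\eta(y_i-x)$ and $a_i=e_i+\frac\eta2r_i^2$, with $\eta\ge0$. They satisfy (5) if $a_i\ge\frac\eta4r_i^2$ and $4t\eta\le\kappa$. For $\rho$-weakly convex $f$, the first condition holds with $\eta=2\rho$.

- The prox-linear model [14] of $f_p$ linearizes both pieces at $x$. It is a $0$-model with a standard oracle: take two bundle points on the vertical line through $x$, one on each side of the valley.

### 3.2 Aggregate relations

**Lemma 3.2.** *Let $x^+=x+d$ be a serious step from $x$, with stepsize $t$ and a $\kappa$-model $\varphi$. Put $\delta=-\varphi(x^+)$. There are convex weights $\lambda_i$, supported on the cuts active at $x^+$, such that $\hat G=\sum_i\lambda_ig_i$ satisfies*

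$$\delta=\frac{\|d\|^2}t+\sum_i\lambda_ia_i,\qquad \sqrt t\,\|\hat G\|\le(1+\sqrt\kappa)\sqrt\delta,\qquad 0\le m\delta\le f(x)-f(x^+). \tag{7}$$

*Proof.* By (2a), $-d/t=\sum\lambda_i\xi_i$ for such weights. Averaging the equalities $-\delta=-a_i+\langle\xi_i,d\rangle$ gives the first relation. By (5) and Jensen's inequality,

$$\sqrt t\,\|\hat G\|\le\frac{\|d\|}{\sqrt t}+\sum\lambda_i\sqrt{\kappa a_i}\le(1+\sqrt\kappa)\sqrt\delta .$$

The last relation follows from the first and (2b). □

## 4 A lower bound valid for every bundle

Throughout this section $f=f_p$, the oracle is standard, and all models are $\kappa$-models for a fixed $\kappa$. The stepsizes are arbitrary positive numbers. Set

$$A=\frac{4+2\sqrt\kappa}m,\qquad C=32A .$$

The first lemma contains all that we use about the method.

**Lemma 4.1** (Two tangent planes). *Let $x^+=x+d$ be a serious step and $\varepsilon=A(f(x)-f(x^+))$. Either $\|d\|\le\varepsilon$, or for each $j\in\{1,2\}$ there is a linearization $L_j$ of $P_j$, taken at some point, with*

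$$L_j(x)\ge f(x)-\varepsilon,\qquad |L_j(x^+)-L_j(x)|\le\varepsilon. \tag{8}$$

*Proof.* If $\|\hat G\|\ge1/2$, then (7) gives $\|d\|\le2\|\hat G\|\|d\|\le2(1+\sqrt\kappa)\delta\le\varepsilon$.

Suppose $\|\hat G\|<1/2$. The gradients of $P_1$ and $P_2$ have second components $1$ and $-1$. So the cuts from each piece carry total weight above $1/4$. Since $\sum\lambda_ia_i\le\delta$, each piece has an active cut with $a_i\le4\delta$.

Let $L=f(y_i)+\langle g_i,\cdot-y_i\rangle$ be the corresponding linearization. Then $L(x)=f(x)-e_i\ge f(x)-4\delta$. Since the cut is active,

$$L(x^+)-L(x)=a_i-\delta-\langle\xi_i-g_i,d\rangle .$$

By (5) and (7), the absolute value of this quantity is at most $3\delta+\sqrt{\kappa a_i\delta}\le(3+2\sqrt\kappa)\delta$. Finally, $(4+2\sqrt\kappa)\delta\le\varepsilon$. □

We next bound the horizontal length of a step. The convex piece gives a bound that always holds. The concave piece gives a stronger one away from the valley, which prevents the method from gaining speed there.

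**Lemma 4.2** (Horizontal displacement). *Consider a serious step from $x=(s,u)$ to $x^+=(s^+,u^+)$. Put*

$$R=\sqrt{f(x)},\qquad R_+=\sqrt{f(x^+)},\qquad h=|s^+-s|.$$

*Assume $0<R\le R_p$ and $\bar K:=K(2R)\ge100C^2$. Then:*

*(i) $\sqrt{\bar K}\,h\le C\sqrt{R^2-R_+^2}$.*

*(ii) If $2s^2\le R^2$, then $\sqrt{\bar K}\,h\le C(R-R_+)$.*

*Proof.* Let $\varepsilon=A(R^2-R_+^2)$, and note that

$$\varepsilon/R\le A\sqrt{R^2-R_+^2},\qquad \varepsilon/R\le2A(R-R_+). \tag{9}$$

If $\|d\|\le\varepsilon$, then (4) gives $\sqrt{\bar K}h\le\varepsilon/R$, and both claims follow. We may therefore assume (8). Both $s$ and $s^+$ lie in $[-R,R]$, and $p$ is $\bar K$-strongly convex on $[-2R,2R]$.

The differences $B=P_2-L_2$ and $D=L_1-P_1$ depend only on the first coordinate, which we call $z$. Both are nonnegative. Up to affine terms, $B(z)$ equals $p(z)+2z^2$ and $D(z)$ equals $p(z)$. More precisely, for some $\sigma\in\mathbb R$,

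$$D(z)=p(z)-p(\sigma)-p'(\sigma)(z-\sigma).$$

Since $L_2\le P_2\le f\le R^2$ at $x$ and at $x^+$, (8) yields

$$B(s)\le\varepsilon,\qquad B(s^+)\le2\varepsilon,\qquad P_2(x),\,P_2(x^+)\in[R^2-2\varepsilon,R^2]. \tag{10}$$

Strong convexity gives $0\le B(\frac{s+s^+}2)\le\frac32\varepsilon-\frac18\bar Kh^2$. Hence

$$\bar Kh^2\le12\varepsilon, \tag{11}$$

which proves (i).

For (ii), it suffices by (9) to show that $\sqrt{\bar K}h\le16\varepsilon/R$. This follows from (11) when $\varepsilon\ge R^2/20$. Assume then that $\varepsilon<R^2/20$. Since $\bar K\ge960$, (11) gives $h\le R/40$.

We have $P_1+P_2=2z^2$. So (10) and $2s^2\le R^2$ give $P_1(x)\le2\varepsilon$, and also

$$|P_1(x^+)-P_1(x)|\le2\varepsilon+4Rh.$$

Combining these with (8) for $j=1$, we obtain

$$D(s)\ge R^2-3\varepsilon,\qquad |D(s^+)-D(s)|\le3\varepsilon+4Rh. \tag{12}$$

Let $I$ be the interval with endpoints $s$ and $s^+$. By (10) and $B\ge0$, the function $B$ lies at most $2\varepsilon$ below its chord on $I$. The same is true of $D$, because $B-D$ is convex. Consequently,

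$$D(z)\ge R^2-8\varepsilon-4Rh\ge R^2/2\qquad\text{for all }z\in I.$$

We claim that $|D'(z)|\ge\sqrt{\bar K}R$ on $I$. If $|\sigma|\le2R$, this follows from the strong convexity inequality $D(z)\le D'(z)^2/(2\bar K)$. If $|\sigma|>2R$, then $|D'(z)|=|p'(z)-p'(\sigma)|\ge\bar KR$, which is stronger.

The mean value theorem and (12) now give $(\sqrt{\bar K}-4)Rh\le3\varepsilon$. Hence $\sqrt{\bar K}h\le6\varepsilon/R$. □

For a sequence $x_k=(s_k,u_k)$, write $R_k=\sqrt{f(x_k)}$. We call $x_0$ *admissible* if

$$0<R_0\le R_p,\qquad K(2R_0)\ge100C^2,\qquad \theta:=\min\Big\{\frac12,\ \frac{|s_0|}{R_0}-\frac C{\sqrt{K(2R_0)}}\Big\}>0. \tag{13}$$

**Theorem 4.3** (Lower bound for serious steps). *Let $p$ be a profile. Let $\{x_k\}$ satisfy (2) for $f_p$, with $\kappa$-models, a standard oracle, arbitrary stepsizes and an admissible $x_0$. Then, for all $k$, we have $|s_k|\ge\theta R_k$ and $R_{k+1}\ge\theta R_k>0$. Moreover,*

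$$R_{k+N}\ge\frac\theta2R_k\qquad\text{for every integer }\ 0\le N\le\frac{\theta^2}{4C^2}K(2R_k). \tag{14}$$

*Proof.* The sequence $R_k$ is nonincreasing, so $K_k:=K(2R_k)$ is nondecreasing as long as $R_k>0$. Fix $k\ge1$ and assume inductively that $R_{k-1}>0$. Lemma 4.2 then applies to the first $k$ steps.

If $2s_j^2\le R_j^2$ for all $j<k$, summing Lemma 4.2(ii) gives

$$|s_k|\ge|s_0|-CR_0/\sqrt{K_0}\ge\theta R_0.$$

Otherwise, let $j<k$ be the last index with $2s_j^2>R_j^2$. Apply Lemma 4.2(i) to the step from $x_j$, and Lemma 4.2(ii) to the later steps. This gives

$$|s_k|\ge|s_j|-\frac{2CR_j}{\sqrt{K_0}}\ge\Big(\frac1{\sqrt2}-\frac15\Big)R_j\ge\theta R_j .$$

In both cases $R_k\ge|s_k|\ge\theta R_{k-1}\ge\theta R_k$. Since also $|s_0|\ge\theta R_0$, the first two assertions follow.

By Lemma 4.2(i) and the Cauchy–Schwarz inequality,

$$|s_{k+N}-s_k|\le\frac C{\sqrt{K_k}}\sum_{j=k}^{k+N-1}\sqrt{R_j^2-R_{j+1}^2}\le C\sqrt{N/K_k}\;R_k .$$

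For $N$ as in (14), the right side is at most $\theta R_k/2$. Thus $R_{k+N}\ge|s_{k+N}|\ge\theta R_k/2$. □

**Corollary 4.4** (Consequences for the rate). *In the setting of Theorem 4.3, the following hold.*

*(i) If $f_p$ is not weakly convex, then*

$$\lim_k f_p(x_k)^{1/k}=\lim_k\|x_k\|^{1/k}=1.$$

*In this case, the proportion of the area of $\{f_p\le R^2\}$ occupied by admissible points tends to $1$ as $R\to0$.*

*(ii) If $f_p=f_\alpha$, there is $c>0$, depending only on $\alpha,m,\kappa$ and $x_0$, such that $f_\alpha(x_k)\ge ck^{-2/(1-\alpha)}$ for all $k\ge1$.*

*(iii) If $p(s)=\frac\rho2s^2$ with $\rho\ge100C^2$, and $|s_0|\ge\frac35R_0$, then*

$$f_p(x_k)\ge16^{-1-32C^2k/\rho}f_p(x_0).$$

*Proof.* (i) By Proposition 2.2, $K(0+)=\infty$. If $R_k\not\to0$, then clearly $R_k^{1/k}\to1$. If $R_k\to0$, then (14) holds for any fixed $N\ge1$ and all large $k$. So $\liminf R_k^{1/k}\ge(\theta/2)^{1/N}$ for every $N$, and again $R_k^{1/k}\to1$. The claim on the iterates follows because they are bounded and $\|x_k\|\ge\theta R_k$.

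The set $\{f_p\le R^2\}$ has area $8R^3/3$, and its vertical sections have length at most $2R^2$. For small $R$, its non-admissible points satisfy $|s|\le CR/\sqrt{K(2R)}$. Their proportion is therefore at most $3C/(2\sqrt{K(2R)})$.

(ii) Only indices with $R_k<\theta R_0/2$ need attention. For such $k$, let $j<k$ be the last index with $\theta R_j/2>R_k$. By (14), $k-j>\theta^2K(2R_j)/(4C^2)$. Also $R_k\ge\theta R_{j+1}/2\ge\theta^2R_j/2$. Hence

$$k\ge\frac{\theta^2}{4C^2}K(4R_k/\theta^2).$$

It remains to insert $K(z)=\alpha(1+\alpha)z^{\alpha-1}$.

(iii) Here $\theta=1/2$. Iterate (14) with $N=\lfloor\rho/(16C^2)\rfloor\ge\rho/(32C^2)$. □

Weak convexity is thus the exact dividing line in the family $\{f_p\}$. If $K(0+)<\infty$, then [1, Proposition 5.2 and Theorem 5.7] give linear convergence for redistributed models with $\eta=2K(0+)+1$ and a constant stepsize. These are $\kappa$-models. If $K(0+)=\infty$, then for no fixed $\kappa$ do $\kappa$-models with a standard oracle give linear convergence to the minimizer from an admissible point.

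**Remark 4.5.** Some restriction on the oracle is necessary. Let $x=(s,\gamma(s))$ with $s>0$ small, and let $t=(s+\gamma(s)\gamma'(s))/(2s)$. Then $x/t\in\partial f_p(x)$. The single cut with this subgradient leads to $x^+=0$, with $\delta=(2+o(1))s^2$. The step is serious if $m<1/2$. It requires a point exactly on the valley, and a subgradient aimed at the solution.

## 5 An upper bound for semialgebraic minimax problems

We now show that a polynomial rate survives. The assumptions are as follows.

**(H1)** $f$ is the maximum of finitely many semialgebraic $C^1$ functions $P_j:\mathbb R^n\to\mathbb R$.

**(H2)** $x^*$ is a local minimizer, with value $f^*$, and $\|x-x^*\|\le\ell\|g\|$ for all $x$ near $x^*$ and all $g\in\partial f(x)$.

**(H3)** $Y$ is $\mathbb R^n$ or a closed ball centered at $x^*$. For some $\alpha\in(0,1]$ and $L>0$,

$$\|\nabla P_j(x)-\nabla P_j(y)\|\le L(\|x-y\|^\alpha+\|x-y\|)\qquad\text{for all }j\text{ and all }x,y\in Y.$$

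Condition (H2) is the subdifferential error bound at an isolated critical point. The set $Y$ will contain the bundle points. If these are bounded, local Hölder continuity of the gradients suffices for (H3).

It is known that (H2) implies quadratic growth [9]:

$$\|x-x^*\|^2\le6\ell(f(x)-f^*)\qquad\text{for }x\text{ near }x^*. \tag{15}$$

For completeness, let $r=\|x-x^*\|>0$ and $v=f(x)-f^*$. We have $v>0$, since otherwise $x$ would be critical. A minimizer $z$ of $f+\frac{3v}r\|\cdot-x\|$ over the ball of radius $r/2$ about $x$ must be interior. Then (H2) gives $r/2\le\|z-x^*\|\le3\ell v/r$, which is (15).

In [1], the aggregate subgradient is transported to an exact subgradient at a nearby point. Here we estimate the aggregate directly.

**Definition 5.1** (Certificates). *Let $\mu\ge0$. A $\mu$-certificate at $x$ consists of finitely many convex weights $\lambda_i$, indices $j_i$ and points $y_i\in Y$ such that*

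$$\Big\|\sum\lambda_ig_i\Big\|\le\mu,\qquad\sum\lambda_ie_i\le\mu^2,\qquad\sum\lambda_ir_i^2\le\mu^2,$$

*where $g_i=\nabla P_{j_i}(y_i)$, $\ e_i=f(x)-P_{j_i}(y_i)-\langle g_i,x-y_i\rangle$ and $r_i=\|y_i-x\|$.*

We use three standard facts [2, 8].

1. Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
2. A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
3. A semialgebraic function $\phi$ of $v>0$ is given by a convergent Puiseux series for small $v$. In particular, on some interval $(0,\bar v)$ it is $C^1$ and satisfies $|v\phi'(v)|\le\Lambda|\phi(v)|$ for a constant $\Lambda$.

**Proposition 5.2** (Size of a certificate). *Under (H1)–(H3), there is $c>0$ such that every $\mu$-certificate at a point $x$ sufficiently near $x^*$ satisfies*

$$\mu\ge c\,(f(x)-f^*)^{1-\alpha/2}.$$

*Proof.* Let $U\subseteq Y$ be a closed ball about $x^*$ on which (15) holds. For small $v>0$, let $\psi(v)$ be the infimum of those $\mu$ for which some $x\in U$ with $f(x)=f^*+v$ has a $\mu$-certificate. Such points exist, by (15) and continuity.

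By Carathéodory's theorem, applied to the vectors $(g_i,e_i,r_i^2)$, certificates with $n+3$ terms suffice. Hence $\psi$ is semialgebraic. Put $\mu(v)=\psi(v)+v$, and select semialgebraically a point $x(v)$ at level $f^*+v$ together with a $\mu(v)$-certificate.

On a small interval $(0,\bar v)$ the indices $j_i$ are constant, and $x,y_i,g_i,e_i$ are $C^1$ functions of $v$. Applying the third fact to each coordinate gives a common $\Lambda$ with

$$v\|x'\|\le\Lambda\|x-x^*\|,\qquad v\|g_i'\|\le\Lambda\|g_i-\nabla P_{j_i}(x^*)\|,\qquad v|e_i'|\le\Lambda|e_i|.$$

Differentiate $e_i=f^*+v-P_{j_i}(y_i)-\langle g_i,x-y_i\rangle$. The terms containing $y_i'$ cancel, leaving

$$1=\langle g_i,x'\rangle+\langle g_i',x-y_i\rangle+e_i'.$$

Multiplying by $v\lambda_i$ and summing, we obtain

$$v\le\Lambda\Big(\mu\|x-x^*\|+\sum\lambda_i\|g_i-\nabla P_{j_i}(x^*)\|\,r_i+\sum\lambda_i|e_i|\Big). \tag{16}$$

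We seek a lower bound on $\mu$, so we may assume $\mu\le1$. By (15), we may also assume $\|x-x^*\|\le1$. Jensen's inequality gives

$$\sum\lambda_ir_i\le\mu,\qquad\sum\lambda_i(r_i^{1+\alpha}+r_i^2)\le2\mu^{1+\alpha}.$$

By (H3), $\|g_i-\nabla P_{j_i}(x^*)\|\le L(r_i^\alpha+r_i)+2L\|x-x^*\|^\alpha$. So the first sum in (16) is at most $2L\mu^{1+\alpha}+2L\mu\|x-x^*\|^\alpha$.

Since $f(x)\ge P_{j_i}(x)$, (H3) also gives $e_i\ge-L(r_i^{1+\alpha}+r_i^2)$. So the second sum is at most $\mu^2+4L\mu^{1+\alpha}$. Altogether, for a constant $\Lambda'$,

$$v\le\Lambda'\big(\mu\|x-x^*\|^\alpha+\mu^{1+\alpha}\big).$$

By (15), this implies $\mu\ge c_1\min\{v^{1-\alpha/2},v^{1/(1+\alpha)}\}$ for some $c_1>0$. For $v\le1$ the minimum is the first term, because $1/(1+\alpha)\le1-\alpha/2$. Finally, $\psi(v)=\mu(v)-v\ge\frac{c_1}2v^{1-\alpha/2}$ for small $v$. □

**Theorem 5.3** (Rate of serious steps). *Assume (H1)–(H3). There is a neighborhood $U$ of $x^*$ with the following property. Let $\{x_k\}\subset U$ satisfy (2) with $q$-local $\kappa$-models, bundle points in $Y$, arbitrary Clarke subgradients, and $0<t_{\min}\le t_k\le t_{\max}$. Then $v_k=f(x_k)-f^*$ satisfies*

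$$v_k-v_{k+1}\ge c\,v_k^{2-\alpha}$$

*for some $c>0$. For $\alpha=1$ the convergence is linear. For $\alpha<1$,*

$$v_k=O\big(k^{-1/(1-\alpha)}\big),\qquad\|x_k-x^*\|^2=O\big(k^{-1/(1-\alpha)}\big).$$

*Proof.* Choose $U$ so that (15) and Proposition 5.2 hold on it. Let $\delta_k=-\varphi_k(x_{k+1})$, and take the weights of Lemma 3.2. They satisfy

$$\|\hat G\|^2\le\frac{(1+\sqrt\kappa)^2}{t_{\min}}\delta_k,\qquad\sum\lambda_ie_i\le\delta_k,\qquad\sum\lambda_ir_i^2\le\frac2q\delta_k.$$

Each $g_i\in\partial f(y_i)$ is a convex combination of gradients of pieces active at $y_i$. Splitting the weights accordingly leaves these three quantities unchanged. We obtain a $\mu$-certificate at $x_k$, with $\mu^2$ a fixed multiple of $\delta_k$. Proposition 5.2 and $v_k-v_{k+1}\ge m\delta_k$ give the recursion.

If $\alpha<1$ and $v_{k+1}>0$, convexity of $v\mapsto v^{\alpha-1}$ gives

$$v_{k+1}^{\alpha-1}-v_k^{\alpha-1}\ge(1-\alpha)v_k^{\alpha-2}(v_k-v_{k+1})\ge(1-\alpha)c.$$

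Summing proves the bound on $v_k$. The bound on the iterates follows from (15). □

## 6 Sharpness of the two exponents

We return to $f_p$ and use the downshift rule (6). The model consists of the linearizations of both pieces at the center, and one more cut of $P_1$, taken at horizontal distance $r$ behind the center. This last cut determines the length of the step.

**Proposition 6.1** (Serious steps with three cuts). *Fix $t,q>0$ and $m\in(0,1)$, and put $\omega=\min\{1,(1-m)/(3q)\}$. Let $p$ be a profile with $K(2z)\ge K(z)/2$ for all $z>0$. Suppose that*

$$0<s_0\le\min\{t,R_p\},\qquad K(s_0)\ge\max\{2,\,1024q,\,6/t\}.$$

*Let $r(\cdot)$ be a nondecreasing function on $(0,s_0]$ with*

$$r(z/2)\ge r(z)/4,\qquad16z/K(z)\le r(z)\le\omega z. \tag{17}$$

*Let $x_0=(s_0,\gamma(s_0)-H_0)$ with $0<H_0\le q\,r(s_0)^2/8$. Then there is a sequence (2) starting at $x_0$, with $t_k=t$ and models (6), such that $s_{k+1}\ge s_k/2$ and*

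$$s_k^2\le f_p(x_k)\le2s_k^2,\qquad\frac{q\,r(s_k)}{4K(s_k)}\le s_k-s_{k+1}\le\frac{2q\,r(s_k)}{K(s_k)}. \tag{18}$$

*Each bundle consists of the center and two other points, and $f_p$ is differentiable at all three.*

*Proof.* Suppose the center is $x=(s,\gamma(s)-H)$, with $0<s\le s_0$ and $0<H\le qr^2/8$, where $r=r(s)$. We construct a serious step that preserves these properties. Write $K=K(s)$. Since $qr\le s/3$ and $r\le s$, we have $H\le sr/24\le s^2/24$ and $qH\le1$. In particular, $f_p(x)=s^2+H\le2s^2$.

*The model.* Take

$$y_1=x,\qquad y_2=(s,\gamma(s)+H),\qquad y_3=(s+r,\gamma(s+r)+H).$$

Put $J=p'(s+r)-p'(s)$, so that $Kr/2\le J\le Kr$. The three gradients are

$$g_1=(p'(s)+4s,-1),\qquad g_2=(-p'(s),1),\qquad g_3=(-p'(s)-J,1).$$

Rule (6) gives $a_1=0$ and $a_2=e_2=2H$. Concavity of $P_1$ gives $e_3\le2H\le qr^2/4$. Since $\gamma'(2s)\le1/2$ and $2H\le r/2$, we have $r^2\le\|y_3-x\|^2\le2r^2$. Hence $qr^2/2\le a_3\le qr^2$.

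*The step.* Define

$$h=\frac{a_3-2H}J\in\Big[\frac{qr}{4K},\frac{2qr}K\Big],\qquad d=(-h,d_u),\qquad d_u=H-\gamma'(s)h.$$

Substitution shows that all three cuts take the same value $-\delta$ at $x^+=x+d$, where $\delta=2sh+H$. Also,

$$h\le\frac{2s}{3K}\le\min\Big\{\frac s3,\frac{ts}9\Big\},\qquad|d_u|\le\frac{ts}4.$$

The equations $\sum\lambda_ig_i=-d/t$ and $\sum\lambda_i=1$ are solved by

$$\lambda_1=\frac12+\frac{d_u}{2t},\qquad\lambda_3=\frac1J\Big(2s+\frac{\gamma'(s)d_u-h}t\Big),\qquad\lambda_2=1-\lambda_1-\lambda_3 .$$

We have $\lambda_1\in[3/8,5/8]$ and $J\lambda_3\in[s,3s]$. By (17), $J\ge8s$, so $0<\lambda_3\le3/8$. All weights are thus nonnegative, and (2a) holds.

*The descent test.* The new point is $x^+=(s-h,\gamma(s-h)-H^+)$, where

$$0<H^+=\gamma(s-h)-\gamma(s)+\gamma'(s)h\le\tfrac12(K(s/2)+2)h^2\le2Kh^2.$$

Using $Kh\le2qr$ and $3qr\le(1-m)s$, we obtain

$$f_p(x)-f_p(x^+)=\delta-h^2-H^+\ge\delta-6qrh\ge\delta-2(1-m)sh\ge m\delta .$$

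This is (2b). Finally,

$$H^+\le\frac{8q^2r^2}K\le\frac{qr^2}{128}\le\frac q8\,r(s-h)^2,$$

so the construction can be repeated. □

**Theorem 6.2** (The range of rates on $f_\alpha$). *Fix $\alpha\in(0,1)$, $t,q>0$ and $m\in(0,1)$. Consider the sequences (2) for $f_\alpha$ with $t_k=t$, models (6) and a standard oracle.*

*(i) For every $\nu\in\big[\frac1{1-\alpha},\frac2{1-\alpha}\big]$ there is such a sequence with $f_\alpha(x_k)\asymp k^{-\nu}$. Its starting point is admissible and can be taken arbitrarily close to the origin.*

*(ii) If $\alpha$ is rational, every such sequence with an admissible starting point close enough to the origin satisfies, for some $c_1,c_2>0$ and all $k\ge1$,*

$$c_1k^{-2/(1-\alpha)}\le f_\alpha(x_k)\le c_2k^{-1/(1-\alpha)}.$$

*Proof.* (i) Let $\beta=\alpha+2/\nu\in[1,2-\alpha]$ and $r(z)=bz^\beta$. Take $b=\omega$ if $\beta=1$, and $b=16/(\alpha(1+\alpha))$ otherwise. As $K(z)=\alpha(1+\alpha)z^{\alpha-1}$, the hypotheses of Proposition 6.1 hold for small $s_0$. So does (13), because $R_0^2\le2s_0^2$.

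By (18), $s_k-s_{k+1}\asymp s_k^{1+2/\nu}$. Since $s_{k+1}\ge s_k/2$, the mean value theorem gives $s_{k+1}^{-2/\nu}-s_k^{-2/\nu}\asymp1$. Therefore $f_\alpha(x_k)\asymp s_k^2\asymp k^{-\nu}$.

(ii) The lower bound is Corollary 4.4(ii). For rational $\alpha$, the function $f_\alpha$ satisfies (H1), and it satisfies (H3) with $Y=\mathbb R^2$. Proposition 2.2 gives (H2). The sequence stays in $\{f_\alpha\le f_\alpha(x_0)\}$, and this set shrinks to the origin as $x_0\to0$. Theorem 5.3 therefore applies. □

Proposition 6.1 also shows that the order $\rho$ in Corollary 4.4(iii) is exact. For $p(s)=\frac\rho2s^2$ with $\rho$ large, the choice $r(z)=\omega z$ gives $s_{k+1}\le(1-\frac{q\omega}{4\rho})s_k$.
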